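\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\per}{\mathop{\bf per}}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\Prob}{\mathop{\bf Prob}}

\title{Equilibration of Random Matrices\\ and the Cost of Ignoring Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far row and column scaling can reduce the condition number
of an $n\times n$ matrix with independent centered Gaussian entries of
arbitrary variances. With probability $1-\delta$ some scaling has condition
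number at most $n/\delta$, up to logarithmic factors, which is the behavior
of a matrix with IID entries. Equilibration, like the other standard
methods, uses only the magnitudes of the entries. We show that for
$e^{-cn}\leq\delta\leq 1/n$ the best guarantee available to any such method is
$\exp(\Theta(\sqrt{n\log(1/\delta)}))$, and we give a randomized method that
attains it. The guarantee for equilibration itself is $\exp(\Theta(n))$: it can
turn a polynomial condition number into an exponential one, with overwhelming
probability, on a matrix with at most three nonzeros in each row and column.
\end{abstract}

\section{Scaling and signs}

A \emph{scaling} of a nonsingular matrix $A\in\reals^{n\times n}$ is a matrix
$DAE$, where $D$ and $E$ are diagonal with positive diagonal entries. The best
condition number that scaling can reach is
\[
\kappa^\star(A)=\inf_{D,E}\kappa(DAE),\qquad \kappa(U)=\|U\|\,\|U^{-1}\|,
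\]
where $\|\cdot\|$ is the spectral norm. Computing $\kappa^\star$ is a
quasiconvex problem with matrix inequality constraints \cite{BM,QGHYZ}. The
usual substitute is \emph{$\ell_p$-equilibration}, which gives every row and
column $\ell_p$-norm one. We take $p=2$ unless we say otherwise.

Diamond and Boyd \cite{DB} give two reasons to expect equilibration to work.
The first is that the equilibrated matrix minimizes, over all scalings, the
right-hand side of their inequality
\begin{equation}\label{e:phi}
\kappa(U)\leq 2e^{-n/2}\Phi(U),\qquad
\Phi(U)=\exp(\|U\|_F^2/2)/|\det U|
\end{equation}
(see \cite[Thms.~2.1 and 2.2]{DB}). The second is experimental. Their test
matrices have IID Gaussian entries on a random sparsity pattern, with rows and
columns multiplied by random factors, and equilibration removes most of the
resulting ill conditioning.

These matrices have independent Gaussian entries with a special choice of
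variances, chosen so that a good scaling exists. It is natural to ask what
happens for an arbitrary choice. Does a good scaling still exist, and does
equilibration find it? There is a third question behind these. The convex
problem solved in \cite{DB} involves only the numbers $A_{ij}^2$, so its
solution ignores the signs of the entries. The same is true of the scalings of
Sinkhorn and Knopp \cite{SK}, Ruiz \cite{Ruiz}, Curtis and Reid \cite{CR}, Duff
and Koster \cite{DK}, and Pock and Chambolle \cite{PC}. We call such methods
\emph{sign-blind}. When the signs are independent coin flips, one might expect
little to be lost by ignoring them. How much is lost?

If only the rows, or only the columns, are scaled, the answer is classical:
making their norms equal is optimal within a factor $\sqrt n$ \cite{vdS}. For
two-sided scaling, Bauer's bound $\kappa^\star(A)\leq\rho(|A^{-1}||A|)$
\cite{Bauer} can be combined with the estimates of Cheung and Cucker
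\cite[Thm.~3]{CC} on componentwise condition numbers. For IID Gaussian entries
on a pattern with $N$ nonzeros this gives $\kappa^\star=O(nN^2)$ with constant
probability, a bound between $n^3$ and $n^5$. This is the closest earlier
result we know. Without scaling, the condition number is of order $n$ for the
full pattern \cite{Edelman} and about $2^n$ for the triangular pattern
\cite{VT}. Polynomial bounds are known under connectivity assumptions on the
variances \cite{RZ,Cook}, and Tikhomirov \cite{Tikh} treats arbitrary variances
after a diagonal shift. Equilibration and optimal scaling are compared
experimentally in \cite{GJSTW}.

In this paper we answer all three questions. The table gives the smallest
bound on $\kappa(DAE)$ that holds with probability $1-\delta$ for every choice
of variances for which $A$ can be equilibrated. Here $n$ is large and
$e^{-cn}\leq\delta\leq 1/n$.
\begin{center}
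\begin{tabular}{lll}
Scaling & Condition number & \\ \hline
best & $n/\delta$, up to logarithmic factors & Theorem \ref{t:best}\\
best sign-blind & $\exp\bigl(\Theta(\sqrt{n\log(1/\delta)})\bigr)$
 & Theorems \ref{t:blind-up}, \ref{t:blind-low}\\
equilibration & $\exp(\Theta(n))$ & Theorems \ref{t:eq-up}, \ref{t:eq-low}
\end{tabular}
\end{center}
The first and last rows also hold for constant $\delta$. In that case our
bounds for the middle row differ by a factor $\sqrt{\log n}$ in the exponent,
and we do not close this gap. We also show that equilibration can fail badly
only when the Sinkhorn-Knopp algorithm has a slow asymptotic rate.

\section{The best scaling}\label{s:best}

\subsection{The model}

Throughout, $n\geq2$ and $A=\Sigma\circ G$, where $\circ$ is the entrywise
product, $G$ has IID standard normal entries, and the \emph{profile} $\Sigma$
is a fixed nonnegative matrix. We always assume that the permanent
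$\per\Sigma$ is positive, which is equivalent to $A$ being almost surely
nonsingular. The profile has \emph{total support} if each of its nonzero
entries occurs in a nonzero term of the permanent. In this case $A$ almost
surely has a unique $\ell_p$-equilibrated scaling, for each $1\leq p<\infty$,
and otherwise it has none \cite{SK}.

We write $\rho$ for spectral radius and $g$ for a standard normal variable.
Absolute values of matrices, and their powers $|U|^p$, are entrywise. The
letters $c$ and $C$ denote positive absolute constants that can change from
line to line.

We will obtain a good scaling from the Perron vectors of a nonnegative
$2n\times2n$ matrix $K$, which has one index for each row of $A$ and one for
each column. If $\rho(K)$ is large, then a small perturbation of the rows and
columns makes $A$ singular. We begin by showing that this is unlikely.

\subsection{Distance to singularity}

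Let $A'=\Sigma\circ G'$ and $A''=\Sigma\circ G''$ be independent copies of $A$.
For $\tau\in\reals^{2n}$ define
\[
A(\tau)=A+\diag(\tau_1,\ldots,\tau_n)A'+A''\diag(\tau_{n+1},\ldots,\tau_{2n}).
\]

\begin{lemma}\label{l:box}
Fix $\epsilon_1,\ldots,\epsilon_{2n}>0$. The probability that $A(\tau)$ is
singular for some $\tau$ with $|\tau_v|\leq\epsilon_v$, $v=1,\ldots,2n$, is at
most $2\sum_v\epsilon_v$.
\end{lemma}

\begin{proof}
Let $\mathcal B_v$ be the part of the box in which $\tau_u=0$ for all $u>v$.
Let $H_v$ be the event that $A(\tau)$ is singular for some
$\tau\in\mathcal B_v$. Since $\Prob(H_0)=0$, it suffices to show that
$\Prob(H_v\setminus H_{v-1})\leq2\epsilon_v$. Write $\epsilon=\epsilon_v$.

Suppose $v=n+j$. Stack the $j$th columns of $G$ and $G'$ into
$\xi\in\reals^{2n}$, let $\eta$ be the $j$th column of $G''$, and condition on
all other variables. For $\tau\in\mathcal B_{v-1}$ the determinant of $A(\tau)$
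is a linear form $f_\tau(\xi)$ that depends continuously on $\tau$. Changing
$\tau_v$ from $0$ to $t$ replaces $\xi$ with $\xi+t(\eta,0)$. The set
\[
\mathcal C=\{x\mid f_\tau(x)>0\mbox{ for all }\tau\in\mathcal B_{v-1}\}
\]
is a convex cone that does not contain $0$. As $\mathcal B_{v-1}$ is connected,
$H_{v-1}$ fails exactly when $\xi\in\mathcal C\cup(-\mathcal C)$. If both
points $\xi\pm\epsilon(\eta,0)$ lie in $\mathcal C$, or both lie in
$-\mathcal C$, then $H_v$ fails. By symmetry,
\[
\Prob(H_v\setminus H_{v-1})
\leq4\Prob(\xi\in\mathcal C,\ \xi+\epsilon(\eta,0)\notin\mathcal C)
\leq8\Prob(\xi\in\mathcal C,\ \xi+\epsilon\zeta\notin\mathcal C).
\]
Here $\zeta=(\eta,\eta')$, with $\eta'$ a new standard normal vector. The
second inequality holds because $\xi+\epsilon(\eta,0)$ is the midpoint of the
two points $\xi+\epsilon(\eta,\pm\eta')$.

We bound the last probability by a rotation argument, as in \cite{Kane}. Put
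$\xi_\theta=\xi\cos\theta+\zeta\sin\theta$ and $\alpha=\arctan\epsilon$. For
every $\theta$ the probability equals
$\Prob(\xi_\theta\in\mathcal C,\ \xi_{\theta+\alpha}\notin\mathcal C)$. For
fixed $\xi$ and $\zeta$, the angles with $\xi_\theta\in\mathcal C$ form an arc
(possibly empty), so this event occurs for a set of angles of measure at most
$\alpha$. Averaging over $\theta$ gives
$\Prob(H_v\setminus H_{v-1})\leq8\epsilon/(2\pi)\leq2\epsilon$.

For $v\leq n$ no column has yet been perturbed. The same argument applies, with
$\xi$ the $v$th row of $G$ and the $v$th row of $G'$ in place of $(\eta,0)$.
\end{proof}

A \emph{cycle} of a matrix $Y$ is a list of entries
$Y_{v_1v_2},Y_{v_2v_3},\ldots,Y_{v_rv_1}$ with $r\geq1$ distinct indices. Its
\emph{mean} is the geometric mean of their absolute values. The next lemma and
its proof are due to Rump \cite{Rump}, who obtains the constant $3+2\sqrt2$.

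\begin{lemma}\label{l:rump}
If a real square matrix $Y$ has a cycle of mean at least $m>0$, then $I+TY$ is
singular for some diagonal $T$ with $\|T\|\leq6/m$.
\end{lemma}

\begin{proof}
Take a cycle of largest mean, normalize this mean to one, and call its indices
$1,\ldots,r$. After a diagonal similarity its entries have absolute value one.
Every $Y_{ij}$ with $i,j\leq r$ forms a cycle with some of these entries, so
$|Y_{ij}|\leq1$.

Set $x_1=1/3$, and $x_i=0$ for $i>r$. For $i=1,\ldots,r-1$ choose
$x_{i+1}=\pm3^{-i-1}$ so that $Y_{i,i+1}x_{i+1}$ and $\sum_{j\leq i}Y_{ij}x_j$
do not have opposite signs. Then for $i<r$,
\[
|(Yx)_i|\geq3^{-i-1}-\sum_{j\geq i+2}3^{-j}=|x_i|/6,
\]
and $|(Yx)_r|\geq1/3-1/6\geq|x_r|/6$. With $T_{ii}=-x_i/(Yx)_i$ for $i\leq r$
and $T_{ii}=0$ otherwise, we have $(I+TY)x=0$.
\end{proof}

\subsection{A spectral radius bound}

Define the $2n\times2n$ matrices $Z$ and $K$ by
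\[
Z=\left[\begin{array}{c}A'\\ I\end{array}\right]A^{-1}
\left[\begin{array}{cc}I&A''\end{array}\right],\qquad
K_{uv}=\left(\Expect(Z_{uv}^2\mid A)\right)^{1/2}.
\]
Then $K$ depends only on $A$ and $\Sigma$, and
\begin{equation}\label{e:det}
\det A(\tau)=\det A\,\det(I+\diag(\tau)Z).
\end{equation}

\begin{lemma}\label{l:rho}
For all $t>0$ we have $\Prob(\rho(K)\geq t)\leq Cn\log^2n/t$.
\end{lemma}

\begin{proof}
Let $w_1,\ldots,w_{2n}$ be reciprocals of IID unit exponential variables,
independent of $A$, $A'$, and $A''$. These weights turn sums into maxima, a
device familiar from sketching \cite{Andoni}: for nonzero $a\geq0$, the
variable $\max_va_vw_v$ has the law of $(\sum_va_v)w_1$. Put $\ell=\log(8n)$,
and let $F$ be the event
\[
\sum_vw_v\leq16n(1+\log(16n)).
\]
We have $\Prob(\max_vw_v>16n)\leq1/8$ and
$\Expect\min(w_v,16n)\leq1+\log(16n)$, so $\Prob(F)\geq3/4$ by Markov's
inequality.

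Condition on a value of $A$ with $\rho(K)\geq t$, and let $x\geq0$ be a Perron
vector of $K$. For each $u$ with $x_u>0$,
\[
\Prob\left(\max_vK_{uv}w_vx_v<\rho(K)x_u/\ell\right)=e^{-\ell}=1/(8n).
\]
So with probability at least $3/4$, every such $u$ has a successor $v$ with
$K_{uv}w_vx_v\geq tx_u/\ell$, and in particular $x_v>0$. Following successors,
we find a cycle of $K\diag(w)$ with mean at least $t/\ell$. With probability at
least $1/2$ such a cycle exists and $F$ holds.

Condition also on such a $w$, and fix the cycle. For each of its entries,
$Z_{uv}/K_{uv}$ is $\pm1$, a standard normal variable, or a bilinear form of
variance one in two independent standard normal vectors. In the last case it
has the law of $g(\sum_k\lambda_kg_k^2)^{1/2}$, with independent standard
normal $g_k$ and weights $\lambda_k\geq0$ that sum to one. By convexity, in all
three cases
\[
\Expect|Z_{uv}/K_{uv}|^{-1/2}\leq(\Expect|g|^{-1/2})^2<3.
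\]
Let $M$ be the geometric mean of $|Z_{uv}|/K_{uv}$ along the cycle. The
arithmetic-geometric mean inequality gives $\Expect M^{-1/2}\leq3$, so
$M\geq1/36$ with probability at least $1/2$. In that case $Z\diag(w)$ has a
cycle of mean at least $t/(36\ell)$. By Lemma \ref{l:rump} and (\ref{e:det}),
$A(\tau)$ is then singular for some $\tau$ with
$|\tau_v|\leq216\ell w_v/t$ for all $v$.

We have shown that, with probability at least $\Prob(\rho(K)\geq t)/4$, the
event $F$ holds and such a $\tau$ exists. Lemma \ref{l:box}, applied
conditionally on $w$, bounds the same probability by
$432\ell\cdot16n(1+\log(16n))/t$.
\end{proof}

\subsection{A uniform norm bound}

The scaling we construct depends on $A$, so we need a bound on $\|DAE\|$ that
holds for many $D$ and $E$ at once. A related bound, uniform over submatrices,
is \cite[Prop.~2.14]{Tikh}.

\begin{lemma}\label{l:norm}
Let $0<\delta\leq1$ and $r=2\sqrt{\log(32n^4/\delta)}$. With probability at
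least $1-\delta$, we have $\|DAE\|\leq(2+\log n)r$ for all $D$ and $E$ such that
the rows and columns of $D\Sigma E$ have $\ell_2$-norm at most one.
\end{lemma}

\begin{proof}
For such $D$ and $E$ let $W=D\Sigma E$, so $DAE=W\circ G$. Obtain $\hat W$ by
rounding the entries of $W$ down to multiples of $1/n$. With probability at
least $1-\delta/2$ all $|G_{ij}|\leq r$, and then
$\|(W-\hat W)\circ G\|_F\leq r$ for every $W$.

Fix $x,y\in\{0,\pm1\}^n$ with nonempty supports $I$ and $J$, and let
$k=|I|+|J|$. The submatrix $\hat W_{IJ}$ is determined by which of the
inequalities
\[
\log D_{ii}+\log E_{jj}+\log\Sigma_{ij}\geq\log(m/n),\qquad
i\in I,\quad j\in J,\quad m=1,\ldots,n,
\]
hold. These define at most $n^3$ halfspaces in $\reals^k$, so $\hat W_{IJ}$
takes at most $(n^3+1)^k$ values. Each value satisfies
$\|\hat W_{IJ}\|_F^2\leq\min(|I|,|J|)$. Hence
$x^T(\hat W\circ G)y/\sqrt{|I||J|}$ is a centered normal variable of variance
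at most $2/k$, and exceeds $r$ with probability at most $e^{-kr^2/4}$. There are
at most $(4n)^k$ pairs $x,y$ for each $k$, and
$4n(n^3+1)e^{-r^2/4}\leq\delta/4$. Summing over $k\geq2$, we find that with
probability at least $1-\delta/2$,
\begin{equation}\label{e:flat}
x^T(\hat W\circ G)y\leq r\|x\|_2\|y\|_2
\quad\mbox{for all $W$ and all }x,y\in\{0,\pm1\}^n.
\end{equation}

Now let $z$ be a unit vector, whose entries have absolute values
$z_1^*\geq\cdots\geq z_n^*$, and put $z^*_{n+1}=0$. We can write
$z=\sum_k(z_k^*-z_{k+1}^*)x^{(k)}$, where $x^{(k)}\in\{0,\pm1\}^n$ has $k$
nonzero entries. By the Cauchy-Schwarz inequality,
\[
\sum_k(z_k^*-z_{k+1}^*)\sqrt k=\sum_kz_k^*(\sqrt k-\sqrt{k-1})\leq\sqrt{1+\log n}.
\]
Decomposing two unit vectors in this way, we obtain
$\|\hat W\circ G\|\leq(1+\log n)r$ from (\ref{e:flat}).
\end{proof}

\subsection{Condition number of the best scaling}

\begin{theorem}\label{t:best}
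For every profile and $0<\delta\leq1/2$, with probability at least $1-\delta$,
\[
\kappa^\star(A)\leq C\,\frac n\delta\,\log^3n\,\sqrt{\log(n/\delta)}.
\]
The bound is tight up to the logarithmic factors: there is a profile with total
support for which $\Prob(\kappa^\star(A)\geq cn/\delta)\geq\delta$.
\end{theorem}

\begin{proof}
By Lemma \ref{l:rho}, with probability at least $1-\delta/2$ we have
$\rho(K)<t$, where $t=Cn\log^2n/\delta$. Choose an entrywise positive $K'\geq K$
with $\rho(K')<t$. Let $x$ and $y$ be its right and left Perron vectors, and set
$X=\diag(\sqrt{x_v/y_v})$. The positive vector with entries $\sqrt{x_vy_v}$ is
an eigenvector of $X^{-1}K'X$ and of its transpose, so
\[
\|X^{-1}KX\|\leq\|X^{-1}K'X\|=\rho(K')<t.
\]
Write $X=\diag(a_1,\ldots,a_n,b_1,\ldots,b_n)$, and define $D$ and $E$ by
\[
D_{ii}^{-2}=a_i^2+\sum_j\Sigma_{ij}^2b_j^2,\qquad
E_{jj}^{-2}=b_j^{-2}+\sum_i\Sigma_{ij}^2a_i^{-2}.
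\]
Since $E_{jj}\leq b_j$, the rows of $D\Sigma E$ have norm at most one. Since
$D_{ii}\leq1/a_i$, so do its columns. Lemma \ref{l:norm} gives
$\|DAE\|\leq C\log n\sqrt{\log(n/\delta)}$, except with probability $\delta/2$.

To bound the inverse, let $e_i$ be the $i$th unit vector, and put
\[
Q_i=\diag(\Sigma_{i1},\ldots,\Sigma_{in}),\quad Q_{n+j}=e_j^T,\qquad
P_i=e_i,\quad P_{n+j}=\diag(\Sigma_{1j},\ldots,\Sigma_{nj}).
\]
The definition of $K$ says that $K_{uv}=\|Q_uA^{-1}P_v\|_F$. Let $Q$ be the
matrix with block rows $Q_u/X_{uu}$, and $P$ the matrix with block columns
$X_{vv}P_v$. Then $Q^TQ=E^{-2}$ and $PP^T=D^{-2}$. The norm of a block matrix is
at most the norm of the matrix formed by the norms of its blocks, so
\[
\|(DAE)^{-1}\|=\|QA^{-1}P\|\leq\|X^{-1}KX\|<t.
\]
This proves the upper bound.

For the lower bound let $\Sigma$ be block diagonal, with $\lfloor n/2\rfloor$
all-ones blocks of size two, and one more diagonal entry if $n$ is odd. The
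number $|A_{ii}(A^{-1})_{ii}|$ is unchanged by scaling, so it is at most
$\kappa^\star(A)$. In a block of size two it equals $1/|1-z|$, where $z$ is a
product of two independent Cauchy variables. The density of $z$ is bounded
below on $[1/2,1]$, so
$\Prob(\kappa^\star(A)\geq t)\geq1-(1-c/t)^{\lfloor n/2\rfloor}$ for $t\geq1$.
We take $t$ to be a small multiple of $n/\delta$. (If this is less than one
there is nothing to prove.)
\end{proof}

\section{Sign-blind scaling}\label{s:blind}

A \emph{sign-blind method} returns $D$ and $E$ as measurable functions of $|A|$
and of random numbers independent of $A$. We allow it to know $\Sigma$ and place
no limit on its running time. In this section we find the best guarantee such a
method can give.

\subsection{Determinants}

The first inequality below is Barvinok's \cite{Barvinok}, and the second is a
routine martingale estimate.

\begin{lemma}\label{l:det}
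Let $U$ be a Gaussian matrix of size $m\leq n$ with profile $W$, where
$\per W>0$, and let $Y=\log|\det U|$. Then for $x\geq0$,
\[
\Expect Y\geq(1/2)\log\per|W|^2+m\Expect\log|g|,\qquad
\Prob(|Y-\Expect Y|\geq x)\leq2e^{-c\min(x^2/n,\,x)}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_r$ be generated by the first $r$ rows, and let
$M_r=\Expect((\det U)^2\mid\mathcal F_r)$, so $M_0=\per|W|^2$. Given
$\mathcal F_{r-1}$, the ratio $M_r/M_{r-1}$ is a positive semidefinite quadratic
form in row $r$, with mean one. It is therefore a convex combination of squares
of standard normal variables, and
$\Expect\log(M_r/M_{r-1})\geq\Expect\log g^2$ by concavity. Summing over $r$
gives the first claim, and shows that $Y$ is integrable.

Given all rows other than row $r$, the determinant is a centered normal
variable. If $Y_r$ is the conditional mean of $Y$ given those rows, then $Y-Y_r$
is independent of them and has the law of $\log|g|-\Expect\log|g|$. The $r$th
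increment of the martingale $\Expect(Y\mid\mathcal F_r)$ is
$\Delta_r=\Expect(Y-Y_r\mid\mathcal F_r)$. By Jensen's inequality, for
$|\lambda|\leq1/2$,
\[
\Expect(e^{\lambda\Delta_r}\mid\mathcal F_{r-1})
\leq\Expect e^{\lambda(\log|g|-\Expect\log|g|)}\leq e^{C\lambda^2}.
\]
Thus $\Expect e^{\lambda(Y-\Expect Y)}\leq e^{Cn\lambda^2}$, and the second claim
is the Chernoff bound.
\end{proof}

\subsection{Random re-signing}

\paragraph{Method.}
Algorithm \ref{a:resign} replaces the unknown signs with new random ones, and
scales the resulting matrix nearly optimally. It does not use $\Sigma$.

\begin{algorithm}
\caption{Scaling by random re-signing.}\label{a:resign}
\begin{algorithmic}
\Require{the magnitudes $|A|$.}
\State Form $\tilde A$ by giving each entry of $|A|$ an independent uniformly random sign.
\State Find $D$ and $E$ with $\kappa(D\tilde AE)\leq2\kappa^\star(\tilde A)$.
\Ensure{$D$ and $E$.}
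\end{algorithmic}
\end{algorithm}

\paragraph{Guarantee.}
The matrices $A$ and $\tilde A$ have the same law and the same magnitudes, and
Lemma \ref{l:det} lets us compare their inverses.

\begin{theorem}\label{t:blind-up}
For every profile and $e^{-n}\leq\delta\leq1/2$, with probability at least
$1-\delta$ the output of Algorithm \ref{a:resign} satisfies
\[
\kappa(DAE)\leq\exp\left(C\sqrt{n\log(n/\delta)}\right).
\]
\end{theorem}

\begin{proof}
Each cofactor of $A$ is either identically zero or, up to sign, a determinant
covered by Lemma \ref{l:det}. Apply the lemma to the determinant and the
nonzero cofactors of both $A$ and $\tilde A$. With probability at least
$1-\delta/2$, the logarithms of all their absolute values are within
$x=C\sqrt{n\log(n/\delta)}$ of their means. The means are the same for the two
matrices, so Cramer's rule gives $|A^{-1}|\leq e^{4x}|\tilde A^{-1}|$ entrywise.
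Since $|A|=|\tilde A|$,
\[
\kappa(DAE)\leq\|DAE\|_F\|(DAE)^{-1}\|_F
\leq e^{4x}\|D\tilde AE\|_F\|(D\tilde AE)^{-1}\|_F
\leq2ne^{4x}\kappa^\star(\tilde A).
\]
We finish by applying Theorem \ref{t:best} to $\tilde A$, with failure
probability $\delta/2$.
\end{proof}

\subsection{Rings}\label{s:rings}

Our remaining lower bounds use one family of sparsity patterns. A \emph{ring}
has a full diagonal, and $k\geq3$ indices $1,\ldots,k$, taken modulo $k$, that
we call \emph{hubs}. Stage $l$ joins hub $l$ to hub $l+1$. A \emph{single} stage
consists of the entry $(l,l+1)$. A \emph{double} stage has two private indices
$m$ and $m'$, and consists of the entries
\[
(l,m),\quad(m,l+1),\quad(l,m'),\quad(m',l+1).
\]
Any remaining indices carry only a diagonal entry. A ring has at most three
entries in each row and column. It has total support, since each entry belongs
to the identity or to a permutation that goes once around the ring and fixes
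the indices it does not visit.

Let $U$ be a nonsingular matrix with this pattern. We define the \emph{branch
value} $y_m$ of a private index of stage $l$, and the \emph{gain} $z_l$ of the
stage, by
\[
y_m=\frac{U_{lm}U_{m,l+1}}{U_{ll}U_{mm}},\qquad
z_l=\left\{\begin{array}{ll}-U_{l,l+1}/U_{ll}&\mbox{(single stage)}\\
y_m+y_{m'}&\mbox{(double stage).}\end{array}\right.
\]
Scaling $U$ multiplies the gain and branch values of stage $l$ by
$E_{l+1,l+1}/E_{ll}$.

If $j$ is a hub, eliminating the private variables from $Ux=e_j$ leaves
$x_l=z_lx_{l+1}$ for $l\neq j$, and $x_j=z_jx_{j+1}+1/U_{jj}$. So for every hub
$i$,
\begin{equation}\label{e:inv}
(U^{-1})_{ij}U_{jj}=\frac{z_iz_{i+1}\cdots z_{j-1}}{1-z_1\cdots z_k},
\end{equation}
where the numerator is one if $i=j$. Let $S$ be the sum of $\log|z_l|$ over the
stages from $i$ to $j$, and $S'$ the sum over the other stages. Then
\begin{equation}\label{e:arc}
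\kappa(U)\geq|(U^{-1})_{ij}U_{jj}|\geq\frac{e^S}{1+e^{S+S'}}
\geq\frac12\min(e^S,e^{-S'}).
\end{equation}

When the nonzero entries of $U$ are IID standard normal, the stages are
independent. The logarithms of the absolute gains and branch values have finite
exponential moments near zero. Their means are zero for single gains and for
branch values. A double gain has the law of
$(g/U_{ll})(s^2+s'^2)^{1/2}$, with $s$ and $s'$ independent Cauchy variables, so
\[
\mu_0=\Expect\log|y_m+y_{m'}|>\Expect\log|s|=0.
\]

\subsection{A lower bound for every method}

\begin{theorem}\label{t:blind-low}
For all large $n$ there is a profile, with total support and at most three
nonzeros in each row and column, such that every sign-blind method satisfies
\[
\Prob\left(\kappa(DAE)\geq\exp\left(c\sqrt{n\log(1/\delta)}\right)\right)>\delta
\]
for $e^{-cn}\leq\delta\leq c$.
\end{theorem}

\begin{proof}
Take a ring of $2h$ double stages, where $h=\lfloor n/6\rfloor$. The
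off-diagonal entries in the hub rows have standard deviation $e^{-\mu_0}$, and
the other entries have standard deviation one. Let $\tilde A$ have the
magnitudes of $A$ and new independent signs. For a sign-blind method,
$(A,D,E)$ and $(\tilde A,D,E)$ have the same law.

Let $X_l$ and $\tilde X_l$ be the values of $\log|z_l|$ for $A$ and $\tilde A$.
The pairs $(X_l,\tilde X_l)$ are IID, exchangeable, and centered, with finite
variance. The event $X_l=\tilde X_l$ has probability $1/2$, and $X_l$ has no
atoms, so neither $X_l-\tilde X_l$ nor $X_l+\tilde X_l$ is constant. These two
variables are uncorrelated, so the pair has nonsingular covariance. By the
central limit theorem there are constants $p_0\in(0,1)$ and $m_0$ with
\[
\Prob\left(\sum_{l=1}^mX_l\geq\sqrt m,\ \ \sum_{l=1}^m\tilde X_l\leq-\sqrt m\right)
\geq p_0,\qquad m\geq m_0.
\]

Let $q$ be an integer with $1\leq q\leq h/m_0$, and split each half of the ring
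into $q$ blocks of at least $\lfloor h/q\rfloor$ stages. With probability at
least $p_0^{2q}$, the event above holds in every block of the first half, and
holds with $X$ and $\tilde X$ exchanged in every block of the second half. Put
$t=\sqrt{qh/2}\leq q\sqrt{\lfloor h/q\rfloor}$, $i=1$, and $j=h+1$. On this
event (\ref{e:arc}) gives
\[
|(A^{-1})_{ij}A_{jj}|\geq e^t/2,\qquad
|(\tilde A^{-1})_{ji}\tilde A_{ii}|\geq e^t/2.
\]
Scaling both matrices by $D$ and $E$ multiplies the first quantity by
$E_{jj}/E_{ii}$ and the second by its reciprocal. It follows that
$\kappa(DAE)\kappa(D\tilde AE)\geq e^{2t}/4$. The two factors have the same law,
so
\[
\Prob(\kappa(DAE)\geq e^t/2)\geq p_0^{2q}/2.
\]
We take $q=\lfloor\log(1/(4\delta))/(2\log(1/p_0))\rfloor$, which makes the
right-hand side at least $2\delta$. In the stated range of $\delta$, this $q$ is
admissible and is at least a constant times $\log(1/\delta)$.
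\end{proof}

\section{Equilibration and condition number}\label{s:equil}

\subsection{An upper bound}

For random matrices, inequality (\ref{e:phi}) gives a bound that does not depend
on the variances at all.

\begin{theorem}\label{t:eq-up}
Let $\Sigma$ have total support, and let $B$ be the equilibrated scaling of $A$.
For large $n$ we have $\kappa(B)\leq3.2^n$ with probability at least
$1-e^{-cn}$.
\end{theorem}

\begin{proof}
Let $W$ be the equilibrated scaling of $\Sigma$, and let $U=W\circ G$. This is a
scaling of $A$, so $\Phi(B)\leq\Phi(U)$, and (\ref{e:phi}) gives
\[
\log\kappa(B)\leq\log2+(\|U\|_F^2-n)/2-\log|\det U|.
\]
The matrix $|W|^2$ is doubly stochastic, so its permanent is at least
$n!/n^n\geq e^{-n}$ by the van der Waerden inequality \cite{Egorychev,Falikman}.
Since $\Expect\log|g|>-0.636$, Lemma \ref{l:det} shows that
$\log|\det U|\geq-1.146n$, except with probability $2e^{-cn}$. The weights in
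$\|U\|_F^2=\sum W_{ij}^2G_{ij}^2$ are at most one and sum to $n$, so
$\|U\|_F^2\leq1.02n$, except with probability $e^{-cn}$. Thus
$\log\kappa(B)\leq\log2+1.156n$, and $1.156<\log3.2$.
\end{proof}

\subsection{A matrix that equilibration ruins}

Exponential growth does occur. The reason is that equilibration cannot see the
partial cancellation between the two branches of a double stage. The resulting
errors have nonzero mean, so they accumulate linearly around the ring. In
Theorem \ref{t:blind-low} only their fluctuations were unavoidable.

\begin{theorem}\label{t:eq-low}
For all large $n$ there is a profile with total support, at most three nonzeros
in each row and column, and nonzero entries in $[c,C]$, with the following
properties.
\begin{enumerate}
\item With probability at least $1-e^{-cn}$, for every $1\leq p<\infty$ the
$\ell_p$-equilibrated scaling $B$ of $A$ has $\kappa(B)\geq e^{cn}$.
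\item With probability at least $1-1/n$, we have $\kappa(A)\leq n^C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a ring of $k_1$ single stages followed by $k_2$ double stages, with
$k_2=\lfloor\beta n\rfloor$ and $k_1=n-3k_2$. The constant $\beta\leq1/8$ is
fixed below; note that $k_1\geq n/2$. Let $\hat A$ have IID standard normal
entries on this pattern. The matrix $A$ will be a deterministic scaling of
$\hat A$, so we can prove the first claim for $\hat A$.

\emph{Invariants.} For a single stage let $h_l=|z_l|$. For a double stage let
$h_l=\max(|y_m|,|y_{m'}|)$, and let $r_l\in[-1,1]$ be the branch value of smaller
magnitude divided by the other one. Then $|z_l|=h_l|1+r_l|$. The ratios $r_l$
and the sum $H=\sum_l\log h_l$ are unchanged by scaling.

For $\hat A$, the mean of $\log h_l$ is zero for a single stage and is a
constant $\mu>0$ for a double stage. The law of $r_l$ is symmetric, so
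\[
\Expect\log|1+r_l|=(1/2)\Expect\log(1-r_l^2)=-\nu
\]
for a constant $\nu>0$. By Chernoff bounds, with probability at least
$1-e^{-cn}$,
\begin{equation}\label{e:good}
\mu k_2/2\leq H\leq2\mu k_2,\qquad
\sum_{l\ \mathrm{double}}\log|1+r_l|\leq-\nu k_2/2.
\end{equation}

\emph{The equilibrated matrix.} Assume (\ref{e:good}), fix $p$, and let
$P=|B|^p$. Since $P$ is doubly stochastic, the off-diagonal entries in row $i$
and in column $i$ have the same sum. They therefore form a circulation, which
carries the same total $\theta\in(0,1)$ through every stage. At each hub
$P_{ll}=1-\theta$. In a single stage $P_{l,l+1}=\theta$. In a double stage
\[
P_{lm}=P_{m,l+1}=\theta_m,\qquad P_{mm}=1-\theta_m,\qquad
\theta_m+\theta_{m'}=\theta.
\]
From here on, gains and branch values are those of $B$. We have
$|y_m|^p=\theta_m^2/((1-\theta_m)(1-\theta))$, which is increasing in
$\theta_m$, and the larger of $\theta_m$ and $\theta_{m'}$ lies in
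$[\theta/2,\theta]$. With $\lambda=(1/p)\log(\theta/(1-\theta))$, this gives
\[
\log h_l=\lambda\quad\mbox{(single)},\qquad
\frac{\theta^2}{4(1-\theta)}\leq h_l^p\leq e^{2p\lambda}\quad\mbox{(double)}.
\]
The upper bound shows that $(k_1+2k_2)\lambda\geq H$, so
$\lambda\geq\mu k_2/(2n)>0$. Hence $\theta>1/2$, and the lower bound gives
$h_l\geq1/8$ in every double stage. Therefore $k_1\lambda\leq H+k_2\log8$, and
\[
\lambda\leq2\beta(2\mu+\log8).
\]
We fix $\beta$ so that the right-hand side is at most $\nu/8$.

Now apply (\ref{e:arc}), with $S$ the sum over the single stages and $S'$ the
sum over the double stages. We have
\[
S=k_1\lambda\geq\mu k_2/4,\qquad
S'\leq2k_2\lambda-\nu k_2/2\leq-\nu k_2/4.
\]
Thus $\kappa(B)\geq(1/2)\exp(\min(\mu,\nu)k_2/4)$, which proves the first claim.

\emph{The original matrix.} Let $k=k_1+k_2$ and $\bar\mu=\mu_0k_2/k$, which is
bounded below by a positive constant. Form $A$ from $\hat A$ by multiplying the
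off-diagonal entries of hub row $l$ by $e^{\bar\mu}$ if stage $l$ is single, and
by $e^{\bar\mu-\mu_0}$ if it is double. These factors have product one, so the
change is a diagonal similarity.

Every gain of $A$ has $\Expect\log|z_l|=\bar\mu$, so there is a constant $t>0$
with $\Expect|z_l|^{-t}\leq e^{-t\bar\mu/2}$ for all $l$. Markov's inequality
gives $|z_1\cdots z_k|\geq2$, except with exponentially small probability. It
also gives $\Prob(S'\leq-x)\leq e^{-tx}$ for the sum $S'$ over any arc of the
ring. So with probability at least $1-1/n$, we have $|z_1\cdots z_k|\geq2$, every
arc has $S'\geq-C\log n$, and every nonzero entry of $A$ has magnitude in
$[n^{-3},n]$. Then (\ref{e:inv}) gives
$|(A^{-1})_{ij}A_{jj}|\leq2e^{-S'}\leq n^C$ for all hubs $i$ and $j$. The
principal submatrix of $A$ on the private indices is diagonal, so the block
inverse formula bounds the other entries of $A^{-1}$ by $n^C$ as well.
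\end{proof}

The matrix in this theorem has the same form as the test matrices of \cite{DB}:
it is a scaling of a matrix with IID Gaussian entries on a sparsity pattern.

\subsection{When equilibration is safe}

What distinguishes a ring from a random pattern is its poor connectivity. For an
equilibrated matrix $B$, let $s$ be the second largest singular value of
$|B|^2$. The asymptotic convergence rate of the Sinkhorn-Knopp algorithm is
$s^2$ \cite{Knight}. Connectivity has been used to bound scaling factors in
\cite{CMTV,KLR}; here we use it to compare $B$ with its best scaling. The
result is deterministic.

\begin{theorem}\label{t:gap}
Let $B$ be nonsingular and equilibrated, and let $L$ be a positive integer with
$s^L\leq1/(2n)$. Then $\kappa(B)\leq2(n\kappa^\star(B))^{2L+2}$.
\end{theorem}

\begin{proof}
Let $U=DBE$ have singular values in $[1,t]$. Put $P=|B|^2$, $x_i=D_{ii}^2$, and
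$y_j=E_{jj}^2$. The squared row norms of $U$ are $x_i(Py)_i\in[1,t^2]$.

There is a permutation $\pi$ with $|U_{i\pi(i)}|\geq1/n$ for all $i$. If not,
K\"onig's theorem gives an $a\times b$ submatrix, with $a+b=n+1$, whose entries
are all smaller than $1/n$ in magnitude. Some unit vector supported on these $b$
columns is annihilated by the other $b-1$ rows. Its image has norm less than
$\sqrt{ab}/n\leq1$, a contradiction.

Since $|B_{ij}|\leq1$, we get $x_iy_{\pi(i)}\geq n^{-2}$, and so
$(Py)_i\leq(nt)^2y_{\pi(i)}$. This says that $Qy\leq(nt)^2y$ for a row
permutation $Q$ of $P$, and hence $Q^Ly\leq(nt)^{2L}y$. The matrix $Q$ is doubly
stochastic with $\|Q-\ones\ones^T/n\|=s$, so all entries of $Q^L$ are at least
$1/n-s^L\geq1/(2n)$. Therefore $\max y/\min y\leq R$, where $R=2n(nt)^{2L}$.
The row norms then give $\max x/\min x\leq t^2R$, and
\[
\kappa(B)\leq\kappa(D)\kappa(U)\kappa(E)\leq t^2R\leq2(nt)^{2L+2}.
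\]
Finally we let $t$ decrease to $\kappa^\star(B)$.
\end{proof}

Combined with Theorem \ref{t:best}, this shows that for every profile, outside
an event of probability $1/n$, the condition number after equilibration is
polynomial whenever $s\leq n^{-c}$. It is at most $\exp(O(\log^2n))$ whenever
$s$ is bounded away from one.

\section{Variants}

\paragraph{Other distributions.}
Our upper bounds are uniform in the profile, and Algorithm \ref{a:resign} does
not use it. By conditioning, they also hold when $\Sigma$ is random and
independent of $G$, provided it almost surely satisfies the support assumptions.
This covers independent entries that are scale mixtures of centered normal
variables, such as Laplace, Student, and Cauchy variables with arbitrary scales.

\paragraph{Regularized equilibration.}
The regularized and box-constrained problem of \cite{DB}, and its versions with
blocks or prescribed norms, have objectives that depend only on $|A|$. Theorem
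\ref{t:blind-low} therefore applies to their solutions, even if the
regularization weight, the box, and the target norms are tuned with full
knowledge of $|A|$ and $\Sigma$. It does not apply to the finite iterates of a
matrix-free method, since products with $A$ carry information about the signs.

\begin{thebibliography}{99}

\bibitem{Andoni} A.~Andoni. High frequency moments via max-stability. In
\emph{Proc.\ ICASSP}, 2017.

\bibitem{Barvinok} A.~Barvinok. Polynomial time algorithms to approximate
permanents and mixed discriminants within a simply exponential factor.
\emph{Random Structures Algorithms}, 14, 1999.

\bibitem{Bauer} F.~L. Bauer. Optimally scaled matrices. \emph{Numer.\ Math.}, 5,
1963.

\bibitem{BM} R.~Braatz and M.~Morari. Minimizing the Euclidean condition number.
\emph{SIAM J. Control Optim.}, 32, 1994.

\bibitem{CC} D.~Cheung and F.~Cucker. Componentwise condition numbers of random
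sparse matrices. arXiv:0807.0956.

\bibitem{CMTV} M.~Cohen, A.~Madry, D.~Tsipras, and A.~Vladu. Matrix scaling and
balancing via box constrained Newton's method and interior point methods.
arXiv:1704.02310.

\bibitem{Cook} N.~Cook. Lower bounds for the smallest singular value of
structured random matrices. \emph{Ann.\ Probab.}, 46, 2018.

\bibitem{CR} A.~Curtis and J.~Reid. On the automatic scaling of matrices for
Gaussian elimination. \emph{J. Inst.\ Math.\ Appl.}, 10, 1972.

\bibitem{DB} S.~Diamond and S.~Boyd. Stochastic matrix-free equilibration.
arXiv:1602.06621.

\bibitem{DK} I.~Duff and J.~Koster. On algorithms for permuting large entries to
the diagonal of a sparse matrix. \emph{SIAM J. Matrix Anal.\ Appl.}, 22, 2001.

\bibitem{Edelman} A.~Edelman. Eigenvalues and condition numbers of random
matrices. \emph{SIAM J. Matrix Anal.\ Appl.}, 9, 1988.

\bibitem{Egorychev} G.~Egorychev. The solution of van der Waerden's problem for
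permanents. \emph{Adv.\ Math.}, 42, 1981.

\bibitem{Falikman} D.~Falikman. Proof of the van der Waerden conjecture
regarding the permanent of a doubly stochastic matrix. \emph{Math.\ Notes}, 29,
1981.

\bibitem{GJSTW} S.~Ghadimi, W.~Jung, A.~Sujanani, D.~Torregrosa-Bel\'en, and
H.~Wolkowicz. Optimal diagonal preconditioning beyond worst-case conditioning:
theory and practice of omega scaling. arXiv:2509.23439.

\bibitem{Kane} D.~Kane. The Gaussian surface area and noise sensitivity of
degree-$d$ polynomial threshold functions. \emph{Comput.\ Complexity}, 20, 2011.

\bibitem{Knight} P.~Knight. The Sinkhorn-Knopp algorithm: convergence and
applications. \emph{SIAM J. Matrix Anal.\ Appl.}, 30, 2008.

\bibitem{KLR} T.~C. Kwok, L.~C. Lau, and A.~Ramachandran. Spectral analysis of
matrix scaling and operator scaling. \emph{SIAM J. Comput.}, 50, 2021.

\bibitem{PC} T.~Pock and A.~Chambolle. Diagonal preconditioning for first order
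primal-dual algorithms in convex optimization. In \emph{Proc.\ ICCV}, 2011.

\bibitem{QGHYZ} Z.~Qu, W.~Gao, O.~Hinder, Y.~Ye, and Z.~Zhou. Optimal diagonal
preconditioning. arXiv:2209.00809.

\bibitem{RZ} M.~Rudelson and O.~Zeitouni. Singular values of Gaussian matrices
and permanent estimators. \emph{Random Structures Algorithms}, 48, 2016.

\bibitem{Ruiz} D.~Ruiz. A scaling algorithm to equilibrate both rows and columns
norms in matrices. Technical report, Rutherford Appleton Laboratory, 2001.

\bibitem{Rump} S.~M. Rump. Theorems of Perron-Frobenius type for matrices
without sign restrictions. \emph{Linear Algebra Appl.}, 266, 1997.

\bibitem{SK} R.~Sinkhorn and P.~Knopp. Concerning nonnegative matrices and
doubly stochastic matrices. \emph{Pacific J. Math.}, 21, 1967.

\bibitem{vdS} A.~van der Sluis. Condition numbers and equilibration of matrices.
\emph{Numer.\ Math.}, 14, 1969.

\bibitem{Tikh} K.~Tikhomirov. On pseudospectrum of inhomogeneous non-Hermitian
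random matrices. arXiv:2307.08211.

\bibitem{VT} D.~Viswanath and L.~N. Trefethen. Condition numbers of random
triangular matrices. \emph{SIAM J. Matrix Anal.\ Appl.}, 19, 1998.

\end{thebibliography}

\end{document}
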